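# On the Number and Quality of Local Maximizers in Fair Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair principal component analysis (FPCA) seeks an $r$-dimensional subspace of $\mathbb R^d$ that maximizes the smallest variance among $n$ groups. Large instances are solved by first-order methods on the Stiefel manifold. However, these methods can be trapped by local maximizers, and their stationarity guarantees say nothing about how many traps there are or how bad they can be. In this paper, we study both questions. For two groups, where the semidefinite relaxation is exact, we prove that the largest possible number of strict local maximizers is exactly $d$ when $r=1$. For general $r$, it lies between $d$ and $2r(d-r)+2$, although a generic instance has at least $\binom dr$ stationary points. The upper bounds follow from a geometric fact: suitably signed, the Plücker vectors of the non-global local maximizers form pairwise obtuse angles. For every $n$ and $r$, we also determine the exact worst-case ratio between a local maximum and the global maximum. This ratio is positive if and only if $r\ge n$.

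## 1. Introduction

Principal component analysis (PCA) is a standard tool for dimensionality reduction in signal processing and machine learning. Since it maximizes the total variance, it may represent some groups of samples much worse than others. Fair PCA (FPCA) addresses this by optimizing for the worst-represented group [1, 2]. The same model arises in filter design [3].

FPCA is NP-hard in general [2], and existing algorithms fall into two classes. The first is based on semidefinite relaxation (SDR). The work [2] showed that SDR is exact for two groups, and that for $n$ groups it yields the approximation ratio $1-\lfloor\sqrt{2n+1/4}-3/2\rfloor/r$. The work [4] later solved the two-group problem by univariate eigenvalue optimization. The second class works directly with a $d\times r$ matrix. It includes the subgradient method of [3], the alternating Riemannian/projected gradient descent ascent (ARPGDA) algorithm of Xu et al. [5], and its successors [6, 7]. ARPGDA is cheap per iteration and finds an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-3})$ iterations. However, the experiments in [5] encountered local maxima of very different values. The landscape is known to be benign for orthogonal rank-one groups [3], but this does not cover general data.

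It is therefore natural to ask how many local maximizers FPCA can have, and how far from optimal they can be. For two groups, one might expect the exactness of SDR to leave room for only a bounded number of them. We show that this is false: there can be $d$ strict local maximizers for every $r$. We also prove that there are never more than $\min\{\binom dr,\,2r(d-r)+2\}$ (Theorem 1). This settles the count for $r\in\{1,d-1\}$ and its order of growth for every fixed $r$. For any number of groups, we then give a formula for the worst-case quality of a local maximizer (Theorem 2). Finally, we show that every strict local maximizer can trap ARPGDA (Proposition 1).

The closest counting result is the theorem of Martínez [8] that a quadratic function on a sphere has at most one local non-global minimizer. For $r=1$, two-group FPCA leads to the larger class of homogeneous quadratic programs with two constraints. Song et al. [9] characterized their local non-global solutions and showed that there can be infinitely many when non-strict ones are counted. We are not aware of an earlier linear bound on the number of strict ones, or of a polynomial bound that is uniform in $r$. Theorem 2 starts from a classical bound on the index of the Lagrangian (see, e.g., [10]). It is similar in spirit to the guarantees in [11] for local maxima of low-rank MaxCut relaxations.

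## 2. FPCA and Optimality Conditions

Let $X_i$ be the data matrix of group $i$, let $A_i=X_iX_i^T\in\mathbb R^{d\times d}$, and let $1\le r<d$. The FPCA problem is
$$
\max_{U^TU=I_r}\ \Phi(U):=\min_{i=1,\dots,n}f_i(U),\qquad f_i(U):=\langle A_i,UU^T\rangle. \tag{1}
$$
We identify $U$ with its column space throughout. Adding the same multiple of the identity to all $A_i$ changes $\Phi$ by a constant. Hence positive semidefiniteness plays no role when we count maximizers.

**Definition 1.** A subspace $U$ is a *local maximizer* of (1) if $\Phi(V)\le\Phi(U)$ for all subspaces $V$ near $U$. It is *strict* if the inequality is strict for nearby $V\ne U$, and *spurious* if it is not a global maximizer.

Let $\Delta$ be the standard simplex. As in the minimax reformulation of [5], for $y\in\Delta$ we consider the weighted PCA objective $F=\sum_iy_if_i$, whose matrix is $A(y)=\sum_iy_iA_i$. Its critical points are the invariant subspaces of $A(y)$.

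At such a point, choose the columns of $U$ and of an orthonormal complement $U_\perp$ to be eigenvectors, with eigenvalues $\nu_1,\dots,\nu_r$ and $\mu_1,\dots,\mu_{d-r}$, respectively. Let $C_i=U_\perp^TA_iU$, and let $U_Z$ be the span of $U+U_\perp Z$. Then
$$
\begin{aligned}
f_i(U_Z)&=f_i(U)+2\langle C_i,Z\rangle+\mathcal O(\|Z\|^2),\\
F(U_Z)&=F(U)+H(Z)+\mathcal O(\|Z\|^3),\qquad H(Z):=\sum_{a,b}(\mu_a-\nu_b)Z_{ab}^2 .
\end{aligned}\tag{2}
$$
We call a pair $(a,b)$ with $\mu_a>\nu_b$ an *inversion*. The number of inversions equals the number of positive eigenvalues of $H$. The following conditions are standard, and we include a proof for completeness.

**Lemma 1.**

(i) *If $U$ is a local maximizer, then there is $y\in\Delta$ such that $F(U)=\Phi(U)$ and $U$ is an invariant subspace of $A(y)$ with at most $n-1$ inversions.*

(ii) *Suppose that all $f_i(U)$ are equal, and that $U$ is invariant under $A(y)$ for some $y\in\Delta$ with positive entries. If $H$ is negative definite on $\{Z:\langle C_1,Z\rangle=\dots=\langle C_n,Z\rangle\}$, then $U$ is a strict local maximizer.*

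*Proof.* (i) The smooth functions $\Phi_\eta=-\eta\log\sum_ie^{-f_i/\eta}$ converge uniformly to $\Phi$ as $\eta\downarrow0$. Take a closed ball around $U$ on which $U$ maximizes $\Phi$, and let $V_\eta$ maximize $\Phi_\eta(V)-\|VV^T-UU^T\|^4$ on it. Then $V_\eta\to U$. Thus $V_\eta$ is eventually an interior point, and the gradient and Hessian of the penalty at $V_\eta$ tend to zero.

Define $y^\eta\in\Delta$ by $y^\eta_i\propto e^{-f_i(V_\eta)/\eta}$. At $V_\eta$, the functions $\Phi_\eta$ and $\sum_iy_i^\eta f_i$ have the same gradient. Their Hessians agree on the directions along which all $f_i$ have the same derivative. These directions form a subspace of codimension at most $n-1$.

Let $y$ be a limit point of $y^\eta$. It vanishes on the groups with $f_i(U)>\Phi(U)$, so $F(U)=\Phi(U)$. By continuity of gradients and ordered eigenvalues, $U$ is critical for $F$, and $H$ has at most $n-1$ positive eigenvalues.

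(ii) For any fixed $c>0$, near $U$ we have
$$
\Phi\le F-(\min_iy_i)(\max_if_i-\min_if_i)\le F-c\sum_i(f_i-f_1)^2,
$$
with equality at $U$. The right-hand side has no first-order term. Its second-order term $H(Z)-4c\sum_i\langle C_i-C_1,Z\rangle^2$ is negative definite for large $c$, by Finsler's lemma. ∎

## 3. Number of Local Maximizers

In this section, we consider two groups. Let $\mathcal N(d,r)$ be the largest number of strict local maximizers of an instance of (1) with $n=2$.

**Theorem 1.** *For all $1\le r<d$,*
$$
d\ \le\ \mathcal N(d,r)\ \le\ \min\Big\{\binom dr,\ 2r(d-r)+2\Big\}.
$$
*In particular, $\mathcal N(d,1)=\mathcal N(d,d-1)=d$, and $\mathcal N(d,r)=\Theta(d)$ for every fixed $r$.*

Theorem 1 makes no assumption on the data. Its proof has three steps. We first identify the spurious local maximizers with the local maximizers of a single function of one variable. We then bound the number of these, and finally construct instances that have $d-1$ of them.

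### 3.1. Reduction to One Variable

Let $B=A_2-A_1$ and $M(\tau)=A_1+\tau B$, so that $M(\tau)=A(y)$ for $y=(1-\tau,\tau)$. Let $\lambda_1(\tau)\ge\dots\ge\lambda_d(\tau)$ be its eigenvalues. For an $r$-element index set $J$, put $g_J=\sum_{j\in J}\lambda_j$. Two index sets will matter:
$$
T=\{1,\dots,r\},\qquad S=\{1,\dots,r-1,\ r+1\}.
$$
We write $g=g_S$.

**Definition 2.** An instance is *regular* if $M(\tau)$ has simple eigenvalues for all $\tau\in\mathbb R$, and every critical point of every $g_J$ is nondegenerate and different from $0$ and $1$.

Regular instances are dense. Indeed, the real symmetric matrices $E$ with a repeated eigenvalue form an algebraic set of codimension two [12]. Hence the pairs $(E-\tau B,B)$ form a null set. Outside this set, all $g_J$ are analytic. Replacing $B$ by $B+\theta I$ adds $r\theta\tau$ to each $g_J$, so Sard's theorem gives the second requirement for almost every $\theta$.

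For a regular instance, let $U_J(\tau)$ be the span of the eigenvectors indexed by $J$. Use the notation of (2) at $U=U_J(\tau)$, and let $C=C_2-C_1$. The first- and second-order eigenvalue perturbation formulas give
$$
g_J'(\tau)=f_2(U)-f_1(U),\qquad g_J''(\tau)=-2\sum_{a,b}\frac{C_{ab}^2}{\mu_a-\nu_b}. \tag{3}
$$
If $\tau$ minimizes $g_J$ on $[0,1]$, then (3) shows that $\Phi(U)=F(U)=g_J(\tau)$. Thus $(U,y)$ is an exact stationary point in the sense of [5]. Every regular instance therefore has at least $\binom dr$ stationary points.

**Lemma 2.** *A regular instance has a unique global maximizer. Its spurious local maximizers are all strict. They correspond one-to-one, through $U=U_S(\tau)$, to the points $\tau\in(0,1)$ with $g'(\tau)=0$ and $g''(\tau)<0$.*

*Proof.* Suppose that $\Phi(U_T(\tau))=g_T(\tau)$ for some $\tau\in[0,1]$. Every other subspace $V$ satisfies $\Phi(V)\le F(V)<g_T(\tau)$, so $U_T(\tau)$ is the unique global maximizer. As noted above, a minimizer of $g_T$ on $[0,1]$ has this property.

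Let $U$ be a spurious local maximizer. By Lemma 1(i), $U=U_J(\tau)$ for some $\tau\in[0,1]$, with $\Phi(U)=g_J(\tau)$ and at most one inversion. The case $J=T$ has just been excluded, so $J=S$. If $f_1(U)\ne f_2(U)$, then $\Phi=F$ near $U$, and the inversion gives an ascent direction. Hence $g'(\tau)=0$. By regularity, $\tau\in(0,1)$ and $g''(\tau)\neq0$, so $C\ne0$.

Now consider any critical point $\tau\in(0,1)$ of $g$, and put $Z^*_{ab}=C_{ab}/(\mu_a-\nu_b)$. Then $Z^*$ is $H$-orthogonal to the hyperplane $C^\perp$, and $H(Z^*)=-g''(\tau)/2\neq0$. The form $H$ is nondegenerate and has exactly one positive eigenvalue.

If $g''(\tau)>0$, then $H$ takes a positive value on $C^\perp$. This hyperplane is the tangent space of the hypersurface $f_1=f_2$, on which $\Phi=F$. Thus $U_S(\tau)$ is not a local maximizer. If $g''(\tau)<0$, then $H$ is negative definite on $C^\perp$, and $U_S(\tau)$ is a strict local maximizer by Lemma 1(ii).

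Since $C\ne0$, the subspace $U_S(\tau)$ is not invariant under $M(\tau')$ for any $\tau'\ne\tau$. These maximizers therefore differ from each other and from the global one. ∎

### 3.2. Upper Bounds

Given a symmetric matrix $K$, we call a vector $x$ *positive for $K$* if $x^TKx>0$. We need the following form of the reverse Cauchy–Schwarz inequality.

**Lemma 3.** *Let $K$ have at most one positive eigenvalue, and let $x$ be positive for $K$.*

(i) *If $w^TKw\ge0$ and $x^TKw=0$, then $Kw=0$.*

(ii) *If $w$ and $z$ are also positive, then $(x^TKw)(w^TKz)(z^TKx)>0$.*

*Proof.* Write $K=aa^T-R^TR$, so that $|a^Tx|>\|Rx\|$. Suppose that $|a^Tw|\ge\|Rw\|$. If $a^Tw=0$, then $Kw=0$. Otherwise $|(Rx)^TRw|<|a^Tx||a^Tw|$, so $x^TKw$ is nonzero and has the sign of $(a^Tx)(a^Tw)$. Both claims follow. ∎

We apply this lemma in the exterior power $\bigwedge^r\mathbb R^d$, which has dimension $\binom dr$. The *additive compound* $\hat E$ of a symmetric matrix $E$ is defined by [13]
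$$
\hat E(x_1\wedge\dots\wedge x_r)=\sum_{j=1}^rx_1\wedge\dots\wedge Ex_j\wedge\dots\wedge x_r.
$$
It is symmetric and depends linearly on $E$. The matrix $\hat M(\tau)=\hat A_1+\tau\hat B$ has the eigenvalues $g_J(\tau)$. Its eigenvectors are the wedge products of eigenvectors of $M(\tau)$, that is, the Plücker vectors of the subspaces $U_J(\tau)$. For a regular instance, its two largest eigenvalues are $g_T$ and $g$, and both are simple. When $r=1$, we simply have $\hat M=M$.

Fix a regular instance with $m\ge1$ spurious local maximizers, and let $\tau_1,\dots,\tau_m$ be the corresponding points from Lemma 2. Put $v_k=g(\tau_k)$, and let $u_k$ be a unit eigenvector of $\hat M(\tau_k)$ for $v_k$. Then
$$
K_k:=\hat M(\tau_k)-v_kI
$$
has exactly one positive eigenvalue, and its kernel is spanned by $u_k$.

Let $u(\tau)$ be the smooth unit eigenvector for $g(\tau)$ with $u(\tau_k)=u_k$, and put $z_k=-u'(\tau_k)$. Differentiating $\hat Mu=gu$ and $g'=u^T\hat Bu$ gives
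$$
u_k^T\hat Bu_k=0,\qquad K_kz_k=\hat Bu_k,\qquad z_k^TK_kz_k=-\tfrac12g''(\tau_k)>0. \tag{4}
$$
In particular, $\hat Bu_k\ne0$, so $\hat B$ is indefinite. Hence $g_T$ attains its minimum over $\mathbb R$ at some $\tau_0$. Put $v_0=g_T(\tau_0)$, and let $u_0$ be a corresponding unit eigenvector. Then $u_0^T\hat Bu_0=g_T'(\tau_0)=0$.

For $0\le l\le m$ and every $\tau$, we now have
$$
\hat M(\tau)u_l=v_lu_l+(\tau-\tau_l)\hat Bu_l,\qquad u_l^T\hat M(\tau)u_l=v_l. \tag{5}
$$
Write $G_{kl}=u_k^Tu_l$ and $b_{kl}=u_k^T\hat Bu_l$. Multiplying the first identity at $\tau=\tau_k$ by $u_k^T$ yields
$$
(\tau_k-\tau_l)\,b_{kl}=(v_k-v_l)\,G_{kl},\qquad 0\le k,l\le m. \tag{6}
$$
The next lemma is the key step.

**Lemma 4.** *After reordering, $v_0>v_1>\dots>v_m$. The signs of $u_1,\dots,u_m$ can be chosen so that $b_{0k}>0$ for all $k\ge1$. With this choice:*

(i) *for $1\le l<k$, the number $u_0^TK_ku_l$ has the sign of $\tau_k-\tau_l$;*

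(ii) *$G_{kl}<0$ for $1\le l<k$;*

(iii) *$u_0,u_1,\dots,u_m$ are linearly independent.*

*Proof.* First, we order the values. By (5), $v_k\le v_0$. Equality would give $u_k=\pm u_0$, hence $(\tau_0-\tau_k)\hat Bu_k=0$ and $\tau_0=\tau_k$. This contradicts $g<g_T$.

Suppose next that $v_k=v_l$ for distinct $k,l\ge1$. Then $u_l^TK_ku_l=0$ by (5), and $z_k^TK_ku_l=b_{kl}=0$ by (4) and (6). Lemma 3(i) gives $0=K_ku_l=(\tau_k-\tau_l)\hat Bu_l$, which is impossible.

Both $u_0$ and $z_k$ are positive for $K_k$. Therefore $b_{0k}=u_0^TK_kz_k\ne0$, and we can choose the signs as claimed.

Second, we prove (i) and (ii). Fix $1\le l<k$. For $v\in[v_k,v_l)$, the matrix $\hat M(\tau_k)-vI$ has at most one positive eigenvalue, and $u_0,u_l$ are positive for it by (5). By Lemma 3, the affine function
$$
v\mapsto u_0^T\big(\hat M(\tau_k)-vI\big)u_l
$$
has no zero on $[v_k,v_l)$. At $v=v_l$, it equals $(\tau_k-\tau_l)b_{0l}\neq0$. This proves (i).

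Applying Lemma 3(ii) to $K_k$ and the vectors $u_0,u_l,z_k$, and using $b_{0k}>0$, we obtain
$$
b_{kl}\;u_0^TK_ku_l>0. \tag{7}
$$
By (i), this means $(\tau_k-\tau_l)b_{kl}>0$. Since $v_k<v_l$, identity (6) gives (ii).

Finally, we prove (iii). Let $Q=v_0I-\hat M(\tau_0)$, so that $Q\succeq0$ and $Qu_0=0$. Put $D=G_{0l}b_{kl}-G_{kl}b_{0l}$. From (5) and (6),
$$
b_{kl}\;u_0^TK_ku_l=(v_l-v_k)D,\qquad b_{0l}\;u_k^TQu_l=-(v_0-v_l)D.
$$
Thus (7) implies $u_k^TQu_l<0$ for all $1\le l<k$.

We conclude by the classical argument for obtuse vectors in a half-space [14, §10.1]. Suppose that $\sum_{k=0}^mx_ku_k=0$, and put
$$
p=\sum_{k\ge1}\max\{x_k,0\}u_k,\qquad q=\sum_{k\ge1}\max\{-x_k,0\}u_k.
$$
Then $Qp=Qq$, so $p^TQq=p^TQp\ge0$. Hence $x_1,\dots,x_m$ cannot include both a positive and a negative number. Multiplying the relation by $u_0^T\hat B$ gives $\sum_{k\ge1}x_kb_{0k}=0$. Thus $x_1=\dots=x_m=0$, and then $x_0=0$. ∎

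*Proof of the upper bounds in Theorem 1.* Take any finite collection of strict local maximizers of an instance. Surround them by disjoint closed balls in which they are the unique maximizers. After a sufficiently small perturbation of the data, the maximum over each ball is still attained in its interior. It therefore suffices to bound $m+1$ for regular instances with $m\ge1$. Lemma 4(iii) gives $m+1\le\binom dr$ at once.

For the second bound, we work at the lowest local maximum. Put $K=K_m$ and $\gamma=\lambda_r(\tau_m)-\lambda_{r+1}(\tau_m)>0$. The largest eigenvalue of $K$ is $\gamma$. Let $\mathcal H$ be spanned by the eigenvectors of $\hat M(\tau_m)$ whose index sets satisfy $|J\setminus T|\ge2$. For these sets,
$$
g_J(\tau_m)\le g_T(\tau_m)-2\gamma=v_m-\gamma.
$$
Consequently,
$$
\operatorname{codim}\mathcal H=r(d-r)+1,\qquad u_m\perp\mathcal H,\qquad x^TKx\le-\gamma\|x\|^2\quad(x\in\mathcal H). \tag{8}
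$$

Split $\{1,\dots,m-1\}$ into two classes according to the sign of $\tau_m-\tau_l$, and let $\mathcal I$ be one of them. For $k,l\in\mathcal I$, the vectors $u_0,u_k,u_l$ are positive for $K$. By Lemma 4(i), $u_0^TKu_k$ and $u_0^TKu_l$ have the same sign. Lemma 3(ii) then gives $u_k^TKu_l>0$.

Suppose that $|\mathcal I|>r(d-r)$. By (8), some nontrivial combination $x=\sum_{l\in\mathcal I\cup\{m\}}x_lu_l$ lies in $\mathcal H$, and $x_l\neq0$ for some $l\in\mathcal I$. Put $\bar x=\sum_l|x_l|u_l$. Lemma 4(ii) gives $\|\bar x\|\le\|x\|$. Since $Ku_m=0$,
$$
0<\sum_{k,l\in\mathcal I}\big(x_kx_l+|x_kx_l|\big)u_k^TKu_l
=x^TKx+\bar x^TK\bar x
\le-\gamma\|x\|^2+\gamma\|\bar x\|^2\le0.
$$
This contradiction shows that each class has at most $r(d-r)$ elements. Hence $m+1\le2r(d-r)+2$. ∎

### 3.3. Lower Bound

We now construct the instances one dimension at a time. A *hump* of $g$ is a compact interval with an interior point at which $g$ exceeds its values at both endpoints. Humps persist under small perturbations.

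We call a pencil $M(\tau)=A+\tau B$ *good for $(d,r)$* if $g$ has $d-1$ disjoint humps, $B=\operatorname{diag}(\beta_1,\dots,\beta_d)$ with $\beta_1>\dots>\beta_d$, and
$$
0<s<\beta_r-\beta_{r+1},\qquad\text{where } s:=-(\beta_1+\dots+\beta_{r-1}+\beta_{r+1}). \tag{9}
$$
Note that $-s$ is the asymptotic slope of $g$ as $\tau\to+\infty$.

**Lemma 5.** *A good pencil exists for all $1\le r<d$.*

*Proof.* For $(d,r)=(2,1)$, take $M(\tau)=\left(\begin{smallmatrix}\tau&1\\1&-\tau\end{smallmatrix}\right)$. Then $g=-\sqrt{1+\tau^2}$ and $s=1$.

If $M$ is good for $(d,r)$, then $-M(\tau)+\tau\frac{\operatorname{tr}B}{d-r}I$, with the coordinates reversed, is good for $(d,d-r)$. Indeed, this replaces $g$ by $g-\operatorname{tr}A$ and preserves the gap in (9). It therefore suffices to pass from $(d,r)$ to $(d+1,r)$.

Put $\beta_*=\beta_{r+1}+s$, which lies in $(\beta_{r+1},\beta_r)$, and consider
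$$
\tilde M(\tau)=\begin{pmatrix}A+\tau B&c\,e_r\\ c\,e_r^T&-\alpha+(\beta_*-\sigma)\tau\end{pmatrix}.
$$
Let $\tilde g$ be its function $g$. We choose $c$, $\alpha$, and $\sigma$ in this order.

First, set $\sigma=0$. For large $\tau$, the eigenvalues summed in $\tilde g$ have asymptotic slopes $\beta_1,\dots,\beta_{r-1},\beta_*$, whose sum is zero. Expanding the simple eigenvalues of $\tilde M(\tau)/\tau$ to second order in $1/\tau$ gives
$$
\tilde g(\tau)=\mathrm{const}+\frac\kappa\tau+\mathcal O(\tau^{-2}),\qquad
\kappa=\sum_{j<r\le i\le d}\frac{A_{ij}^2}{\beta_j-\beta_i}-\frac{c^2}{\beta_r-\beta_*}.
$$
The coefficient $\kappa$ does not depend on $\alpha$. Fix $c$ so that $\kappa<0$.

Second, as $\alpha\to\infty$, the $d$ largest eigenvalues of $\tilde M(\tau)$ converge to those of $M(\tau)$, uniformly on bounded intervals. The lower estimate is Cauchy interlacing. The upper estimate follows from
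$$
\tilde M(\tau)\preceq(M(\tau)+\delta I)\oplus(-\alpha+\beta_*\tau+c^2/\delta),\qquad\delta>0.
$$
Fix $\alpha$ so that the $d-1$ old humps persist. Since $\kappa<0$, the function $\tilde g$ approaches its limit from below. Hence there are $\tau'<\tau''$ to the right of the old humps with $\tilde g(\tau')<\tilde g(\tau'')$.

Finally, choose $\sigma\in(0,s)$ small enough to preserve this inequality and the old humps. Now $\tilde g(\tau)\to-\infty$ as $\tau\to+\infty$, which creates a new hump starting at $\tau'$. Condition (9) holds for the new pencil with $\sigma$ in place of $s$. ∎

*Proof of the lower bound in Theorem 1.* Take a good pencil whose humps lie in $(-Y,Y)$. Put $A_1=M(-Y)+cI$ and $A_2=M(Y)+cI$, with $c$ large enough that both are positive definite. Perturb them slightly to obtain a regular instance. Its function $g$ has $d-1$ disjoint humps in $(0,1)$, each containing a point with $g'=0$ and $g''<0$. By Lemma 2, there are at least $d-1$ spurious strict local maximizers in addition to the unique global maximizer. ∎

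## 4. Quality of Local Maximizers

In this section, the number $n\ge2$ of groups is arbitrary, and we use $A_i\succeq0$. Let $\mathrm{OPT}_r$ be the optimal value of (1), and let
$$
\mathrm{SDR}_r=\max\big\{\min_i\langle A_i,P\rangle:\ 0\preceq P\preceq I,\ \operatorname{tr}P=r\big\}\ \ge\ \mathrm{OPT}_r.
$$
Define
$$
\rho(n,r)=\min_{1\le k\le\min\{r,n-1\}}\ \frac{r-k}{r-k+q_k},\qquad q_k=\min\Big\{k,\Big\lfloor\frac{n-1}k\Big\rfloor\Big\}. \tag{10}
$$

**Theorem 2.** *Every local maximizer $U$ of (1) satisfies*
$$
\Phi(U)\ge\rho(n,r)\,\mathrm{SDR}_r,\qquad\text{and, if }r\ge n,\qquad\Phi(U)\ge\mathrm{SDR}_{r-n+1}.
$$
*For every $n$ and $r$, with $d$ unrestricted, neither the constant $\rho(n,r)$ nor the index $r-n+1$ can be increased. This remains true for strict local maximizers and with $\mathrm{OPT}$ in place of $\mathrm{SDR}$.*

Thus local maximizers can be arbitrarily bad exactly when $r<n$, and $n-1$ extra dimensions are necessary and sufficient to compensate for local optimality. For two groups, $\rho(2,r)=1-1/r$. For four groups, the number used in the credit-data experiment of [5], $\rho(4,r)=(r-3)/(r-2)$ when $r\ge3$.

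For fixed $n$,
$$
\rho(n,r)=1-\frac{\lfloor\sqrt{n-1}\rfloor}{r}+\mathcal O(r^{-2}).
$$
For large $n$, the leading loss is smaller than that in the SDR rounding guarantee of [2] by a factor approaching $\sqrt2$. This compares solution quality only, as Theorem 2 does not bound the time needed to find a local maximizer.

*Proof.* First, we prove the inequalities. Take $y$ from Lemma 1(i). For $t>0$, let $p=p(t)$ count the $\nu_b$ above $t$, and let $q=q(t)$ count the $\mu_a$ above $t$. Each pair with $\mu_a>t\ge\nu_b$ is an inversion, so
$$
q(r-p)\le n-1. \tag{11}
$$
All eigenvalues of $A(y)$ are nonnegative, and $\mathrm{SDR}_j$ is at most the sum of the $j$ largest. Hence
$$
\Phi(U)=\int_0^\infty p\,dt,\qquad \mathrm{SDR}_j\le\int_0^\infty\min\{j,p+q\}\,dt.
$$
If $q=0$ or $p=r$, then $p\ge\min\{j,p+q\}$ for all $j\le r$. Otherwise put $k=r-p$. By (11), $1\le k\le\min\{r,n-1\}$ and $\min\{r,p+q\}\le r-k+q_k$. Thus
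$$
p\ge\rho(n,r)\min\{r,p+q\}\qquad\text{and}\qquad p\ge r-n+1.
$$
Integrating proves both inequalities.

Second, we prove sharpness. Fix $k$ in the range of (10), and put $q=q_k$ and $d=r+q$. Since $n\ge qk+1$, there are matrices $W_1,\dots,W_n$ of spectral norm at most one that span $\mathbb R^{q\times k}$ and sum to zero. For $0<\delta<1$, define
$$
A_i=(1+\delta)I_{r-k}\ \oplus\begin{pmatrix}\delta I_k&\delta W_i^T\\ \delta W_i&I_q\end{pmatrix}\succeq0.
$$
Let $U$ span the first $r$ coordinates, and let $y$ be uniform. Then $A(y)$ is diagonal, and all $f_i(U)$ equal $r-k+r\delta$.

Write $Z=(Z',Z'')$, where $Z''$ has $k$ columns. If all $\langle C_i,Z\rangle=\delta\langle W_i,Z''\rangle$ are equal, then they all vanish. Thus $Z''=0$ and $H(Z)=-\delta\|Z'\|^2$. By Lemma 1(ii), $U$ is a strict local maximizer.

On the other hand, every subspace containing the first $r-k$ and the last $q$ coordinate vectors has value at least $r-k+q$. Such a subspace of dimension $r$ exists because $q\le k$. Letting $\delta\downarrow0$ shows that (10) is sharp. When $r\ge n$, the choice $k=n-1$ gives $q=1$ and $\Phi(U)<r-n+2\le\mathrm{OPT}_{r-n+2}$ for small $\delta$. ∎

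## 5. Consequences and Examples

In this section, we relate the above results to ARPGDA and give two examples.

**Local Maximizers Trap ARPGDA.** Let $f=(f_1,\dots,f_n)$, and let $\mathcal R$ be the polar retraction. With its proximal parameters set to zero, which [5, Theorem 1] permits, ARPGDA reads
$$
\begin{aligned}
U_{k+1}&=\mathcal R_{U_k}(D_k),\qquad D_k=\zeta\operatorname{grad}\langle y_k,f\rangle(U_k),\\
y_{k+1}&=\arg\min_{y\in\Delta}\Big\{\langle y,f(U_{k+1})\rangle+\frac\eta2\|y\|^2\Big\}.
\end{aligned}\tag{12}
$$
Here $\eta=\varepsilon/8$, $\zeta=\theta/(L_1+L_2^2/\eta)$, and $\theta\in(0,2)$. As in [5, Assumption 1], $\operatorname{grad}\langle y,f\rangle$ is $L_2$-Lipschitz in $y$, and $\langle y,f(\mathcal R_U(D))\rangle$ is at least its linearization minus $L_1\|D\|^2/2$.

**Proposition 1.** *Let $U^*$ be a strict local maximizer of (1), and let $\mathcal V$ be a neighborhood of it. There are a neighborhood $\mathcal V'$ and $\varepsilon_0>0$ such that the iterates (12) remain in $\mathcal V$ whenever $\varepsilon<\varepsilon_0$, $U_1\in\mathcal V'$, and $y_1\in\Delta$.*

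*Proof.* We follow the descent estimate of [5]. Let $\Psi(U)=\min_{y\in\Delta}\{\langle y,f(U)\rangle+\frac\eta2\|y\|^2\}$, so that $\Phi\le\Psi\le\Phi+\eta/2$. For $k\ge2$, put $e=\|y_{k+1}-y_k\|$. Strong convexity in $y$ and the two smoothness bounds give
$$
\begin{aligned}
\Psi(U_{k+1})-\Psi(U_k)&\ge\frac\eta2e^2-L_2e\|D_k\|+\Big(\frac1\zeta-\frac{L_1}2\Big)\|D_k\|^2\\
&\ge\Big(\frac1\zeta-\frac{L_1}2-\frac{L_2^2}{2\eta}\Big)\|D_k\|^2\ge0.
\end{aligned}
$$
Every step has length $\mathcal O(\varepsilon)$. Hence $\Phi(U_k)\ge\Phi(U_1)-\mathcal O(\varepsilon)$, uniformly in $k$.

Choose a closed ball of radius $2R$ around $U^*$, contained in $\mathcal V$, on which $U^*$ is the unique maximizer. For some $\delta>0$, we have $\Phi\le\Phi(U^*)-2\delta$ on the annulus between the radii $R$ and $2R$. Let $\mathcal V'$ consist of the points at distance less than $R$ with $\Phi>\Phi(U^*)-\delta$. For small $\varepsilon$, the iterates can neither enter the annulus nor step over it. ∎

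**An Extremal Instance with $d=3$ and $r=1$.** Let
$$
A_1=\begin{pmatrix}2&1&0\\1&7&0\\0&0&11\end{pmatrix},\qquad
A_2=\begin{pmatrix}10&1&0\\1&5&0\\0&0&1\end{pmatrix}.
$$
The largest eigenvalue of $M(5/12)$ is $41/6$, with eigenspace spanned by $(2,3,0)$ and $(0,0,1)$. The condition $f_1=f_2$ selects the two lines spanned by $(2,3,\pm\sqrt{7/5})$, which are therefore the only global maximizers.

The vector $(1,-2,0)$ is an eigenvector of $M(13/20)$ with eigenvalue $26/5$. There, $C^\perp$ is the direction of the third coordinate, whose eigenvalue is $9/2<26/5$. By Lemma 1(ii), this gives a third strict local maximizer. Theorem 1 shows that there is no fourth.

**More Than Two Groups.** The linear bound for $r=1$ fails for four or more groups. Take a regular two-group instance in dimension $\ell$ with $\ell-1$ spurious local maximizers. By the proof of Lemma 2, each is a nondegenerate local maximizer of $u^TA_1u$ subject to $\|u\|=1$ and $u^TBu=0$.

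For a unit vector $u=(u^1,\dots,u^q)\in\mathbb R^{q\ell}$, maximize $\sum_j(u^j)^TA_1u^j$ subject to
$$
(u^j)^TBu^j=0\quad(j\le q),\qquad \|u^j\|^2-\|u^q\|^2=0\quad(j<q).
$$
This problem separates over the blocks. It therefore has at least $(\ell-1)^q$ nondegenerate local maximizers, with independent constraint gradients.

Let $E_1,\dots,E_{2q-1}$ be the constraint matrices, and put $E_{2q}=-\sum_{i<2q}E_i$. Consider the $2q$ groups $I_q\otimes A_1+cE_i$, shifted by a common multiple of the identity. For large $c$, the multipliers of all these points are realized by positive weights $y$ close to uniform, so Lemma 1(ii) applies. Hence FPCA with $n=2q$ groups can have $\Omega(d^{n/2})$ strict local maximizers, for each fixed $q$.

## 6. Conclusion

In this paper, we studied the local maximizers that can trap first-order methods for FPCA. For two groups, we showed that the largest number of strict local maximizers is exactly $d$ when $r\in\{1,d-1\}$, and lies between $d$ and $2r(d-r)+2$ in general. We also determined their exact worst-case quality for all $n$ and $r$. Two counting questions remain open: whether $\mathcal N(d,r)=\mathcal O(d)$ uniformly in $r$, and what the order of growth is for $n\ge3$.
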